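# Unpaired Forward Super-Resolution: When Does Matching Each Resolution Separately Recover the Whole Pyramid?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the forward super-resolution model of Allen-Zhu and Li, the hidden layers of a ReLU generator produce one image at increasing resolutions. Their learning theorem shows the discriminator two resolutions of the *same* image. In an experiment they match each resolution *separately*, and the generated resolutions still agree with one another. We ask whether this agreement is forced.

We prove that it is, when the target's first layer has full rank and the learner does not discard information between resolutions. If an unpaired objective is at most $(\delta/N)^{O(1)}$, then the *joint* law of all resolutions is correct to Wasserstein distance $\delta$, up to permutation symmetries of the target. Here $N$ bounds the total number of neurons, the Lipschitz constants and the conditioning. The bound is therefore polynomial in both width and depth, and this fails if the intermediate resolutions are not matched. The main ingredient is a rigidity theorem: an approximately invertible, piecewise affine map that approximately preserves a rectified Gaussian is close to a scaled permutation. Our guarantees concern the objective and the sample complexity; we do not analyze training time.

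# 1 Introduction

Allen-Zhu and Li [1] say that a distribution has *forward super-resolution* if it comes from a ReLU generator whose $\ell$-th hidden layer yields, through a linear map, the image $X_\ell^\star$ at resolution $\ell$. They prove that gradient descent ascent learns such distributions, at constant depth and under sparsity conditions. The discriminator for the upper layers receives a pair $(X_\ell,X_{\ell-1})$, which turns each layer into a regression problem.

The remark under their Figure 6 reports something that this theory does not cover. There the generator is trained only to match the marginal law of each $X_\ell$. Nothing asks the large image to show the same face as the small one, and yet it does. They suggest that super-resolution may be the easiest way to generate images. We ask whether it is the *only* way:

> *If a generator nearly matches every resolution separately, must it nearly match them jointly?*

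The same question arises when low- and high-resolution images come from different collections and the down-sampling operator is unknown. Existing theory does not answer it.

- Learning guarantees for layered generators [1, 11] observe several layers of the same sample.
- For general maps the answer is no, even with cycle consistency [19]. Any solution can be composed with a measure-preserving bijection [10, 13].
- Piecewise affine generators are identifiable when distributions match *exactly* [12, 16]. However, they can approximate spurious smooth solutions arbitrarily well, so Buchholz and Schölkopf [3] argue that such results are brittle.
- The approximate identifiability bounds of [3, 14] are informative when the generator is nearly a local isometry, which a ReLU generator need not be.

(Appendix A gives further comparisons.)

We show that inverse-polynomial accuracy suffices, even though the generator has exponentially many linear regions and may be very deep.

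## 1.1 Rigidity: A Special Property of ReLU Codes

The first hidden layer of the target is a *rectified Gaussian* $\mathsf{ReLU}(g)$. It is spread over the $2^m$ faces of an orthant. When the coordinates of $g$ are correlated, its density on a lower-dimensional face is generally not Gaussian. We prove that this distribution has essentially no ReLU symmetries, even approximate ones.

**Rigidity (formal statement in Theorem 3.3):**

> Let $T$ be Lipschitz and piecewise affine, with polynomially many kinks per unit length on average. If $T$ has an approximate Lipschitz inverse and nearly preserves a non-degenerate rectified Gaussian, then $T$ is nearly a scaled permutation of the coordinates.

Matching every resolution lets us apply this statement to one layer of the learner at a time. We never need to count the linear regions of the whole learner, and this is why the bound is polynomial in depth.

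# 2 Problem Setup

One parameter $N\ge2$ bounds all sizes and condition numbers, and $\mathsf{poly}(N)$ means at most $N^{O(1)}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal W$ for the 1-Wasserstein distance.

A map is **$K$-simple** if its domain is partitioned into finitely many convex Borel cells, it is affine on each cell, and every line meets at most $K$ cells. Linear maps are $1$-simple, and a ReLU layer with $n$ neurons is $(n+1)$-simple. These numbers multiply under composition, so constant-depth networks of polynomial width are $\mathsf{poly}(N)$-simple.

## 2.1 The Target Distribution

We use the target network of [1], stacking the patches of each layer into one vector. For a standard Gaussian $z$,
$$\mathcal S_1^\star=\mathsf{ReLU}(\mathbf V_1^\star z-b_1^\star),\qquad \mathcal S_\ell^\star=\mathsf{ReLU}(\mathbf V_\ell^\star\mathcal S_{\ell-1}^\star-b_\ell^\star),\qquad X_\ell^\star=\mathbf W_\ell^\star\mathcal S_\ell^\star\quad(\ell\le L),$$
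where each $\mathbf W_\ell^\star$ is column orthonormal. We call $\mathcal S_1^\star\in\mathbb R_+^m$ the *code* and denote its law by $\mu$. We write $X_\ell^\star=F_\ell(\mathcal S_1^\star)$.

**Definition 2.1.** The law of $\mathsf{ReLU}(g)$, for $g\sim\mathcal N(a,\Sigma)$ in $\mathbb R^m$, is **$N$-regular** if $2\le m\le N$ and $N^{-1}\mathbf I\preceq\Sigma\preceq N\mathbf I$. It is **$N$-separated** if $\Pr[g_j>0,\,g_i\le0]\ge1/N$ for all $i\ne j$.

**Assumption 2.2.**

- (a) The target has at most $N$ neurons in total, and every $F_\ell$ is $N$-Lipschitz.
- (b) The value $\mathcal S$ of every neuron satisfies $\Pr[0<\mathcal S\le t]\le Nt$ for all $t>0$, and $\mu$ is $N$-separated.
- (c) $\mu$ is $N$-regular.
- (d) For every $\ell$ there is an *unknown* $N$-Lipschitz, $N$-simple map $P_\ell$ with $P_\ell(X_\ell^\star)=X_1^\star$.

In the setting of [1], parts (a) and (b) follow from Setting 2.1 and Assumptions 2.2 and B.1 of that paper. Parts (c) and (d) are additional. Part (c) holds, for instance, if the first-layer pre-activations contain independent noise of inverse-polynomial variance. Part (d) says that $X_1^\star$ is a reduced version of $X_\ell^\star$; it covers sub-sampling and average pooling. We assume neither sparsity nor $L=O(1)$.

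**Symmetries.** If the image distribution is mirror symmetric, then no marginal can reveal that the learner mirrors its images between two resolutions. To describe such ambiguities, define for a permutation $\pi$ of $[m]$
$$[Q_\pi x]_k=\frac{\mathbb E[\mathcal S_1^\star]_k}{\mathbb E[\mathcal S_1^\star]_{\pi(k)}}\,x_{\pi(k)},\qquad \Gamma_{ij}=\Pr\big[[\mathcal S_1^\star]_i>0,\ [\mathcal S_1^\star]_j>0\big].$$
We call $\pi$ a **$\delta$-symmetry** if $|\Gamma_{ij}-\Gamma_{\pi(i)\pi(j)}|\le\delta$ for all $i,j$. The target is **asymmetric** if the identity is its only $\frac1N$-symmetry. For example, it suffices that the firing probabilities $\Gamma_{ii}$ differ pairwise by more than $1/N$.

## 2.2 Learner Network and the Unpaired Objective

The learner generates $X_1$ in any way it likes, and sets $X_\ell=\mathsf{up}_\ell(X_{\ell-1})$ for $2\le\ell\le L$. It also has its own down-sampling maps $\mathsf{down}_\ell$.

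**Assumption 2.3.** For every $\ell$, both $\mathsf{up}_\ell$ and $\mathsf{down}_\ell$ are $N$-Lipschitz, and *at least one* of them is $N$-simple.

For the target's own architecture, $\mathsf{up}_\ell$ is a single ReLU layer, so $\mathsf{down}_\ell$ may be any Lipschitz map. If instead $\mathsf{down}_\ell$ is linear, then $\mathsf{up}_\ell$ may be any Lipschitz map. We assume nothing about the Lipschitz constant of the composed learner.

The unpaired objective is
$$\mathsf{Obj}=\max\Big\{\max_{\ell\ge1}\mathcal W(X_\ell,X_\ell^\star),\ \ \max_{\ell\ge2}\mathbb E\|\mathsf{down}_\ell(X_\ell)-X_{\ell-1}\|\Big\}.$$
The first term corresponds to one Lipschitz discriminator per resolution. The second is a cycle-consistency term. It involves no real data, and asks only that $X_{\ell-1}$ be recoverable from $X_\ell$ in *some* way.

## 2.3 Theorem Statement

**Theorem 2.4** (main). *There are absolute constants $C,c>0$ such that the following holds under Assumptions 2.2 and 2.3. Suppose $0<\varepsilon\le N^{-C}$ and $\mathsf{Obj}\le\varepsilon$. Then there are $\varepsilon^c$-symmetries $\pi_1=\mathrm{id},\pi_2,\dots,\pi_L$, and a coupling of the learner with a code $x\sim\mu$, such that*
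$$\sum_{\ell=1}^L\mathbb E\big\|X_\ell-F_\ell(Q_{\pi_\ell}x)\big\|\le\varepsilon^c .$$
*In particular, if the target is asymmetric, then*
$$\mathcal W\big((X_1,\dots,X_L),(X_1^\star,\dots,X_L^\star)\big)\le\varepsilon^c .$$

The converse is immediate. If the joint laws are $\delta$-close, then the $N^2$-Lipschitz maps $\mathsf{down}_\ell=F_{\ell-1}\circ\mathsf{ReLU}\circ\mathbf W_1^{\star\top}P_\ell$ give $\mathsf{Obj}\le(N^2+1)\delta$. So for asymmetric targets and simple up-samplers, the unpaired objective and the joint Wasserstein distance are polynomially equivalent.

**Corollary 2.5** (unpaired samples). *Let the target be asymmetric and let $5\varepsilon\le N^{-C}$. Let $\mathcal F$ be a finite family of learners with finite first moments that satisfy Assumption 2.3 and have cycle term at most $\varepsilon$. Suppose one of them has $\mathsf{Obj}\le\varepsilon$. Then $O(N^3\varepsilon^{-2}\log(N|\mathcal F|/\gamma))$ unpaired samples per resolution suffice to select, with probability $1-\gamma$, a learner whose joint law is within $(5\varepsilon)^c$ of the target's.*

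This sample size is polynomial for networks described by polynomially many bits.

# 3 Rigidity Theorem and High-Level Proof Plan

A deep target may have exponentially many kinks on some lines. We need only a bound on average.

**Definition 3.1.** A map $T$ on $\mathbb R_+^m$ is **$N$-flat** under $\mu$ if $\mathbb R_+^m$ is partitioned into finitely many convex Borel cells, $T$ is affine on each, and for all $j$ and $t>0$,
$$\Pr_{x\sim\mu}\big[x_j>0\text{ and the segment }[x-te_j,\,x+te_j]\text{ is not contained in the cell of }x\big]\le Nt .$$

The anti-concentration condition of [1] provides this bound at every depth.

**Lemma 3.2** (flatness). *Under Assumption 2.2, if $\phi$ is $K$-simple, then $\phi\circ F_\ell$ is $K\cdot\mathsf{poly}(N)$-flat under $\mu$.*

**Theorem 3.3** (rigidity). *There are absolute constants $C,c>0$ such that the following holds. Let $\mu,\nu$ be $N$-regular laws on $\mathbb R_+^m$. Let $T,U:\mathbb R_+^m\to\mathbb R^m$ be $N$-Lipschitz, with $T$ being $N$-flat under $\mu$. Suppose $0<\varepsilon\le N^{-C}$ and some coupling of $x\sim\mu$ and $y\sim\nu$ satisfies*
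$$\mathbb E\|y-T(x)\|+\mathbb E\|x-U(y)\|\le\varepsilon .$$

*(a) There are a matrix $M$ and a vector $u$ with $\mathbb E\|y-Mx-u\|\le\varepsilon^c$.*

*(b) If $\mu$ and $\nu$ are also $N$-separated, then for some permutation $\pi$ the map $[Qx]_k=\frac{\mathbb Ey_k}{\mathbb Ex_{\pi(k)}}x_{\pi(k)}$ satisfies*
$$\mathbb E\|y-Qx\|+\Pr[\operatorname{supp}y\ne\operatorname{supp}Qx]\le\varepsilon^c .$$

**Intuition: why can $T$ not bend?** We examine $T$ at four scales, from small to large.

1. On tiny balls $T$ is affine. Comparing masses shows that it preserves the number of active neurons and obeys the change-of-variables formula (Lemma E.1).
2. The Jacobian in that formula is locally constant, so it cancels from second differences. Hence $T$ is nearly an isometry between the Hessians of the negative log-densities (Lemma E.2).
3. On a ball that contains kinks, $T$ preserves both the lengths of paths and the mass. Bending would shorten chords and squeeze the mass into a smaller ball, so every bend is slight (Lemma F.1).
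4. A step of length $r$ meets a kink with probability about $r$, and the bend is then only about $r^{1/3}$. These bends sum to almost nothing along a line, and a Poincaré inequality gives one affine map for all faces (Lemma F.2 and Section F.3).

*Proof of Theorem 2.4.* By gluing optimal couplings, place codes $x^{(1)},\dots,x^{(L)}\sim\mu$ on the learner's probability space so that $\mathbb E\|X_\ell-F_\ell(x^{(\ell)})\|\le\varepsilon$. Let $R_\ell=\mathbf W_1^{\star\top}P_\ell$, so that $R_\ell F_\ell(x)=x$ for $\mu$-almost every $x$. For $\ell\ge2$ put
$$T=R_\ell\circ\mathsf{up}_\ell\circ F_{\ell-1},\qquad U=R_{\ell-1}\circ\mathsf{down}_\ell\circ F_\ell .$$
Both maps are $N^3$-Lipschitz, and the triangle inequality gives
$$\mathbb E\|x^{(\ell)}-T(x^{(\ell-1)})\|\le(N+N^2)\varepsilon,\qquad \mathbb E\|x^{(\ell-1)}-U(x^{(\ell)})\|\le(2N+N^2)\varepsilon .$$
By Lemma 3.2, one of $T,U$ is $\mathsf{poly}(N)$-flat. We apply Theorem 3.3(b) with $\nu=\mu$ in the corresponding direction.

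The maps $Q_\pi$ form a group, and their norms are $\mathsf{poly}(N)$ by (D.3). So in either direction we obtain a permutation $\pi$ such that $x^{(\ell)}$ and $Q_\pi x^{(\ell-1)}$ are within $\mathsf{poly}(N)\varepsilon^c$ in expectation, and have equal supports except with probability $\mathsf{poly}(N)\varepsilon^c$.

Now compose these permutations. Every partial product is again some $Q_\pi$, so the errors only add up. Since $L\le N$, the same two bounds hold for $x^{(\ell)}$ and $Q_{\pi_\ell}x^{(1)}$. The bound on supports makes $\pi_\ell$ a $\mathsf{poly}(N)\varepsilon^c$-symmetry. Take $x=x^{(1)}$ and use that $F_\ell$ is $N$-Lipschitz. Finally, halve $c$ and enlarge $C$ to absorb the factors $\mathsf{poly}(N)$ and to ensure $\varepsilon^c\le1/N$. □

# 4 Discussion: What Each Hypothesis Is For

The next proposition shows that matching the intermediate resolutions gives a super-polynomial gain. It also shows that Assumption 2.2(c) cannot be dropped.

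**Proposition 4.1.**

*(a) There is a fixed target with $L=2$, satisfying Assumption 2.2, such that for every small $\varepsilon$ some learner has $\mathsf{Obj}\le\varepsilon$ while the sum in Theorem 2.4 is $\Omega(1)$. Its map $\mathsf{up}_2$ is a deep ReLU network, and the size of this network and both Lipschitz constants are $\mathrm{polylog}(1/\varepsilon)$.*

*(b) Without Assumption 2.2(c), the conclusion of Theorem 2.4 can fail even when $\mathsf{Obj}=0$.*

When the marginals match exactly, the cycle term is not needed.

**Proposition 4.2.** *Under Assumption 2.2, suppose the maps $\mathsf{up}_\ell$ are ReLU networks of any size, and each $X_\ell$ has the same law as $X_\ell^\star$. Then $X_\ell=F_\ell(Q_{\pi_\ell}x)$ almost surely, where $x=\mathbf W_1^{\star\top}X_1$ and each $Q_{\pi_\ell}$ preserves $\mu$.*

We leave several questions open.

- **Training time.** The selection rule in Corollary 2.5 is not efficient, and fooling efficient discriminators need not make $\mathcal W$ small [4]. Can $\mathsf{Obj}$ be minimized in polynomial time when the maps $P_\ell$ are unknown?
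- **Removing the cycle term.** Does Proposition 4.2 have a polynomially stable version?
- **Narrow seeds.** Practical generators often have fewer seed coordinates than first-layer neurons, which violates Assumption 2.2(c). We therefore do not claim that our hypotheses hold in the experiment of [1]. Which singular covariances are rigid?
- **The exponent.** Our $c$ is very small, and we have not tried to optimize it.

# Appendix I: Some Deferred Details

## A More on Related Works

The closest results are those of Kivva et al. [12] and Xu et al. [16]. The first identifies injective piecewise affine generators with Gaussian mixture priors by analytic continuation. Our proof of Proposition 4.2 adapts that argument. The second identifies masked Gaussian variables up to scaled permutation, when the mask is independent of the values and the samples are grouped by mask. Our separation condition is a quantitative form of the support-variability condition used there. Both results require exact equalities. In our setting the mask is determined by the values and is unobserved, and both the distributional match and the invertibility are approximate.

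Wu [15] studies the stability of identification for piecewise affine decoders under margin conditions, and notes that stability fails when the number of regions is unbounded. Our bounds do not depend on the total number of regions. The results of [3] rest on geometric rigidity [5] and assume near-isometry. We *derive* near-isometry from the distribution, in a metric that varies with the point, and track the dependence on dimension.

Galanti et al. [6] proposed that low complexity selects the correct unpaired map, and Theorem 2.4 can be read as an instance of that proposal. Gazdieva et al. [7] discuss the ambiguity of unpaired super-resolution through optimal transport. Counting kinks on average, as in Lemma 3.2, follows Hanin and Rolnick [9].

## B Proofs of the Corollary and Propositions

*Proof of Corollary 2.5.* We use the minimum-distance method of Yatracos [18]. For each resolution and each pair of learners, fix a 1-Lipschitz test function that attains the Wasserstein distance between their marginals. A test of $X_\ell^\star$ is an $N^{3/2}$-Lipschitz function of $z$. By Gaussian concentration, with probability $1-\gamma$ all empirical test means are accurate to $\varepsilon$.

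Select the learner whose largest discrepancy from these means is smallest. The good learner has discrepancy at most $2\varepsilon$, so the selected learner is within $4\varepsilon$ of it at every resolution. Hence it has $\mathsf{Obj}\le5\varepsilon$, and Theorem 2.4 applies. □

*Proof of Proposition 4.1.* In both examples $X_1^\star=X_2^\star=\mathcal S_1^\star$ and $X_1\sim\mu$.

(a) We use the radius-dependent rotation of [10, 3]. Take $g\sim\mathcal N(a,\mathbf I_2)$ with $a=(2,3)$. Let $\psi$ rotate $x$ about $a$ by the angle $\mathsf{ReLU}(1-\|x-a\|^2)$. This map is bi-Lipschitz and preserves $\mu$. Moreover, $\mathbb E\|\psi(x)-Q_\pi x\|$ is a positive constant for both permutations $\pi$.

Let $w$ be $x-a$ clipped to $[-1,1]^2$, and let $t=\mathsf{ReLU}(1-\|w\|^2)$. Then $\psi(x)=x+(\mathrm{Rot}(t)-\mathbf I)w$. Replace sine and cosine by Taylor polynomials of degree $O(\log\frac1\varepsilon)$, evaluated by Horner's rule. On a bounded square, a ReLU network of size $O(\log\frac1\eta)$ approximates multiplication within $\eta$ in both value and gradient [17, 8]. Use it with $\eta=\varepsilon^2$ for every product. This gives a network $\mathsf{up}_2$ of size and Lipschitz constant $\mathrm{polylog}(1/\varepsilon)$ that is uniformly within $o(\varepsilon)$ of $\psi$. Take $\mathsf{down}_2=\psi^{-1}$.

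(b) Take $g=(z,-z)$ with $z\in\mathbb R^2$, so that $z$ is a linear function of the code. For a rotation $O$ by $45^\circ$, the map $\mathsf{ReLU}(z,-z)\mapsto\mathsf{ReLU}(Oz,-Oz)$ is one ReLU layer, and so is its inverse. It preserves $\mu$ and is not a permutation. □

*Proof of Proposition 4.2.* The map $T=R_\ell\circ\mathsf{up}_\ell\circ\cdots\circ\mathsf{up}_2\circ F_1$ is continuous and piecewise affine, and it preserves $\mu$. Equality of the marginals gives $X_\ell=F_\ell(T(x))$ almost surely. Cut the open orthant by finitely many hyperplanes into open cells $C_i$ on which $T$ equals an affine map $T_i$.

Let $\varphi$ be the density of $g$. The absolutely continuous part of $\mu$ is $\varphi\mathbb 1_{\mathbb R_+^m}$. Lower faces, and cells with singular $T_i$, are mapped to null sets. Comparing absolutely continuous masses shows that every $T_i$ is invertible.

Let $\varphi_i$ be the density of $T_i(g)$. Then $\sum_i\varphi_i\mathbb 1_{T(C_i)}=\varphi\mathbb 1_{\mathbb R_+^m}$ almost everywhere. Near a generic point of the orthant this reads $\sum_{i\in I}\varphi_i=\varphi$. The identity extends to $\mathbb R^m$ by analyticity, and integrating it gives $|I|=1$. So the sets $T(C_i)$ are disjoint, and each $T_i$ is orthogonal in coordinates that whiten $g$.

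Two such maps on adjacent cells agree on a hyperplane, so they are equal or differ by the reflection in it. A reflection would make the images overlap. Hence $T$ is a single affine bijection of the orthant, which must be a scaled permutation. Since it preserves the mean of $\mu$, it is some $Q_\pi$. □

# Appendix II: Complete Proofs

We use two elementary facts about an $N$-regular law. Given the other coordinates, $g_j$ is Gaussian with density at most $\sqrt N$. Also, the laws of $g$ and $g\pm te_j$ are within total variation distance $\sqrt Nt$.

## C Proof of Lemma 3.2: Flatness at Every Depth

Partition $\mathbb R_+^m$ by the on/off pattern of the neurons in layers $2,\dots,\ell$. These *old cells* are convex, and $F_\ell$ is affine on each. Fix $j$, and let $q(t)$ be the probability in Definition 3.1 for the old cells.

Each neuron is an $N$-Lipschitz function of the code. So if the event defining $q(t)$ occurs, then either $0<x_j<t$, or some neuron has a value in $(0,Nt]$ at one of the three codes $\mathsf{ReLU}(g)$ and $\mathsf{ReLU}(g\pm te_j)$. Assumption 2.2(b) gives
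$$q(t)\le3N^3t+3\sqrt Nt .$$

Refine each old cell by the preimages under $F_\ell$ of the cells of $\phi$. The new cells are convex, and $\phi\circ F_\ell$ is affine on each. Condition on all coordinates of $g$ except $g_j$. The old cells cut the half-line $x_j>0$ into intervals, and each interval $I$ is cut into at most $K$ pieces. The points of $I$ that are bad for the new cells are therefore covered by $K+1$ subintervals of $I$ of length at most $2t$.

If the conditional density of $g_j$ is monotone on $I$, then each subinterval has at most the mass of the part of $I$ within $2t$ of its heavier endpoint. That part is counted by $q(2t)$. The density is non-monotone on at most one $I$, and there each subinterval has mass at most $2\sqrt Nt$. The total probability is at most $(K+1)(q(2t)+2\sqrt Nt)$. □

## D Preliminaries for Theorem 3.3

### D.1 The Density on a Face

We use the Brascamp–Lieb inequality [2] in the following form. If $w$ is a Gaussian with covariance $\Sigma_0$, conditioned on a convex set of positive measure, then every locally Lipschitz $\psi$ satisfies
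$$\operatorname{Var}\psi(w)\le\mathbb E[\nabla\psi^\top\Sigma_0\nabla\psi].\tag{D.1}$$

Next, suppose $\lambda$ is affine and its coefficient of $x_j$ has absolute value at least $\beta$. Conditioning on the other coordinates of $g$ gives
$$\Pr[x_j>0,\ |\lambda(x)|\le t]\le2t\sqrt N/\beta.\tag{D.2}$$
If $\mu$ is also separated, then both $\Pr[g_j>0]$ and $\Pr[g_j\le0]$ are at least $1/N$. By (D.2) and Chebyshev's inequality, respectively,
$$1/\mathsf{poly}(N)\le\mathbb Ex_j\le2N.\tag{D.3}$$

The *face* of $x$ is the set of points of $\mathbb R_+^m$ with the same support $A(x)$. On the face with support $A$, write the density of $\mu$ with respect to Lebesgue measure on $\mathbb R^A$ as $e^{-H}$. Derivatives of $H$ are taken within the face. Define $H'$ likewise for $\nu$. In dimension zero, volumes and determinants equal $1$.

**Lemma D.1.** *On every face, $N^{-1}\mathbf I\preceq\nabla^2H\preceq N\mathbf I$, and $\nabla^2H$ is $\mathsf{poly}(N)$-Lipschitz. Moreover, $\Pr[\|\nabla H(x)\|>R]\le5e^{-R/N}$.*

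*Proof.* Let $\Theta=\Sigma^{-1}$, and let $\bar A$ be the complement of $A$. The density $e^{-H(x)}$ is the Gaussian density integrated over $g_{\bar A}\le0$. Differentiating gives
$$\nabla H(x)=\mathbb E\big[[\Theta(g-a)]_A\mid x\big],\qquad \nabla^2H(x)=\Theta_{AA}-\Theta_{A\bar A}\operatorname{Cov}(g_{\bar A}\mid x)\,\Theta_{\bar AA}.$$
Given $x$, the vector $g_{\bar A}$ is a Gaussian with covariance $(\Theta_{\bar A\bar A})^{-1}$ conditioned on an orthant. By (D.1), the Hessian lies between $(\Sigma_{AA})^{-1}$ and $\Theta_{AA}$.

The third derivative along a unit vector $v$ is, up to sign, $\mathbb E[\lambda^3\mid x]$, where $\lambda$ is the centered version of $\langle\Theta_{\bar AA}v,g_{\bar A}\rangle$. Applying (D.1) to $\lambda$ and $\lambda^2$ gives $\mathbb E[\lambda^4\mid x]\le5N^6$, which proves the Lipschitz bound.

Finally, Jensen's inequality and Gaussian concentration give $\mathbb Ee^{\|\nabla H(x)\|/N}\le\mathbb Ee^{\|\Theta(g-a)\|/N}\le5$. □

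### D.2 Scales and Good Points

Write $\varepsilon=\tau^{106}$, and set
$$\theta=\tau^{64},\qquad\sigma=\tau^{43},\qquad s=\tau^{42},\qquad\rho=\tau^7,\qquad r=\tau^3 .$$
The notation $\widetilde O$ hides factors $(N\log\frac1\tau)^{O(1)}$. Since $\varepsilon\le N^{-C}$ for a large $C$, every hidden factor below is at most $\tau^{-1/100}$.

We use three properties of a point.

- It is **tame** if $\|\nabla H\|\le N\log(5/\theta)$ there (with $H'$ for $\nu$). This fails with probability at most $\theta$. Within distance $t\le\tau^{1/4}$ of a tame point, the density on its face changes by a factor $1\pm\widetilde O(t)$.
- It is **$t$-deep** if all its nonzero coordinates exceed $t$. This fails with probability $\widetilde O(t)$. Two $t$-deep points at distance at most $t$ lie in the same face.
- A point $x$ is **$t$-interior** if it is $t$-deep and its cell contains the ball of radius $t$ about $x$ in its face. This fails with probability $\widetilde O(t)$ under $\mu$. Indeed, by convexity it suffices that the cell contain the segments of half-length $t\sqrt m$ in the active coordinates.

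If $x$ is $t$-interior for some $t>0$, let $M_x:\mathbb R^{A(x)}\to\mathbb R^m$ be the derivative of $T$ within the face. It depends only on the cell and the face, and $\|M_x\|\le N$. On the remaining null set, put $M_x=0$. When convenient we pad $M_x$ with zero columns.

**Lemma D.2** (small moves). *Let $\Omega$ be a Borel set of tame points. Let $\Phi:\Omega\to\mathbb R_+^m$ be injective, keep every point in its face, and move it by at most $\tau^{1/4}$. Suppose $\Omega$ is a finite union of Borel sets on each of which $\Phi-\mathrm{id}$ is $\tau$-Lipschitz. Then $\int_\Omega\psi\circ\Phi\,d\mu\le2\int\psi\,d\mu$ for every $\psi\ge0$. The same holds for $\nu$.*

*Proof.* On each piece of each face, $\Phi^{-1}$ expands volume by at most $(1-\tau)^{-m}$. The density changes by a factor $1\pm\widetilde O(\tau^{1/4})$. By injectivity, disjoint pieces have disjoint images, so we can sum over the pieces. □

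For an event $\mathcal G$ of pairs $(x,y)$, fix regular conditional probabilities
$$b_{\mathcal G}(x)=\Pr[\mathcal G^c\mid x],\qquad b'_{\mathcal G}(y)=\Pr[\mathcal G^c\mid y].$$
Both have mean $\Pr[\mathcal G^c]$. If $b_{\mathcal G}(x)<1$, then some $y$ satisfies $(x,y)\in\mathcal G$, and we say that $x$ *has a $\mathcal G$-partner*. This fails with probability at most $\Pr[\mathcal G^c]$. We use the same language for $y$.

Let $\mathcal G_0$ be the event that $x$ and $y$ are tame, $x$ is $s$-interior, $y$ is $s$-deep, and both $\|y-T(x)\|$ and $\|x-U(y)\|$ are at most $\theta$. Since $\varepsilon/\theta=s$, we have $\Pr[\mathcal G_0^c]=\widetilde O(s)$. Any two pairs $(x,y),(x',y')\in\mathcal G_0$ satisfy
$$\|y-y'\|\le N\|x-x'\|+2\theta,\qquad\|x-x'\|\le N\|y-y'\|+2\theta.\tag{D.4}$$

## E From a Coupling to a Local Isometry

### E.1 Change of Variables

Let $J(x)=\det(M_x^\top M_x)^{1/2}$, with the determinant taken on $\mathbb R^{A(x)}$.

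**Lemma E.1.** *There is $\mathcal G_1\subseteq\mathcal G_0$ with $\Pr[\mathcal G_1^c]=\widetilde O(\tau^{21})$ on which $|A(x)|=|A(y)|$, the singular values of $M_x$ are at least $\frac1{2N}$, and*
$$H(x)=H'(y)-\log J(x)\pm\widetilde O(\tau^{21}).\tag{E.1}$$

*Proof.* **Singular values.** On each intersection of a cell and a face where the bound fails, fix a unit vector $v\in\mathbb R^A$ with $\|M_xv\|<\frac1{2N}$. Put $\Phi(x)=x+\sigma v$ on its tame $s$-interior points. This map preserves both the cell and the face, so it is injective and Lemma D.2 applies.

If $x$ and $\Phi(x)$ both had $\mathcal G_0$-partners, these would be within $\frac\sigma{2N}+2\theta$ of each other. Then (D.4) would give $\sigma\le\sigma/2+(2N+2)\theta$, which is false. Hence the bound fails with probability $\widetilde O(s)$, and we discard these points.

**Masses of small balls.** Let $(x,y)\in\mathcal G_0$, $k=|A(x)|$ and $k'=|A(y)|$. For $t\le3\sigma$ define
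$$\mathcal E_x(t)=\{x+v:v\in\mathbb R^{A(x)},\ \|M_xv\|\le t\},\qquad\mathcal B_y(t)=\{y+w:w\in\mathbb R^{A(y)},\ \|w\|\le t\}.$$
Both sets have radius at most $6N\sigma\le s$. Writing $\omega_k$ for the volume of the unit $k$-ball, we get
$$\mu(\mathcal E_x(t))=(1\pm\widetilde O(\sigma))\frac{e^{-H(x)}\omega_kt^k}{J(x)},\qquad\nu(\mathcal B_y(t))=(1\pm\widetilde O(\sigma))\,e^{-H'(y)}\omega_{k'}t^{k'}.$$

On each face, apply Lemma D.2 to $x\mapsto x+t(M_x^\top M_x)^{-1/2}\xi$, and average over $\xi$ in the unit ball. This map again preserves cells. Summing over faces shows that the Lebesgue average of $b_{\mathcal G_0}$ over $\mathcal E_x(t)$ has expectation $\widetilde O(s)$. The same holds for the average of $b'_{\mathcal G_0}$ over $\mathcal B_y(t)$.

Let $\mathcal G_1$ require that these averages be at most $\tau^{21}$ over $\mathcal E_x(t-2\theta)$ and over $\mathcal B_y(t)$, for both $t\in\{\sigma,2\sigma\}$. By Markov's inequality, $\Pr[\mathcal G_1^c]=\widetilde O(\tau^{21})$.

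**Comparison.** Fix $(x,y)\in\mathcal G_1$ and $t\in\{\sigma,2\sigma\}$, and let $(x',y')\in\mathcal G_0$.

- If $x'\in\mathcal E_x(t-2\theta)$, then $\|y'-y\|\le t$. Both $y$ and $y'$ are $s$-deep, so $y'\in\mathcal B_y(t)$.
- If $y'\in\mathcal B_y(t)$, then $\|x'-x\|\le s$ by (D.4). So $x'$ lies in the face and the cell of $x$, and therefore $x'\in\mathcal E_x(t+2\theta)$.

It follows that
$$(1-2\tau^{21})\,\mu(\mathcal E_x(t-2\theta))\le\nu(\mathcal B_y(t))\le(1-2\tau^{21})^{-1}\mu(\mathcal E_x(t+2\theta)).$$
Since $\theta/\sigma=\tau^{21}$, this gives
$$e^{-H'(y)}\omega_{k'}t^{k'}=(1\pm\widetilde O(\tau^{21}))\,e^{-H(x)}\omega_kt^k/J(x).$$
Dividing the case $t=2\sigma$ by the case $t=\sigma$ forces $k=k'$. Taking logarithms then gives (E.1). □

### E.2 Second Differences

For $v\in\mathbb R^{A(x)}$, $w\in\mathbb R^m$ and $B=A(y)$, define
$$\|v\|_x^2=v^\top\nabla^2H(x)\,v,\qquad\|w\|_y^2=w_B^\top\nabla^2H'(y)\,w_B+\|w_{\bar B}\|^2 .$$
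Both norms are within a factor $\sqrt N$ of the Euclidean norm.

**Lemma E.2.** *There is $\mathcal G_2\subseteq\mathcal G_1$ with $\Pr[\mathcal G_2^c]=\widetilde O(\rho)$ on which:*

*(i) $\|M_xv\|_y=(1\pm\widetilde O(\rho))\|v\|_x$ for all $v\in\mathbb R^{A(x)}$;*

*(ii) $e^{-H(x)}\det(\nabla^2H(x))^{-1/2}=(1\pm\widetilde O(\rho))\,e^{-H'(y)}\det(\nabla^2H'(y))^{-1/2}$;*

*(iii) if $x$ is $\tau$-deep, then $y$ is $\frac\tau{2N}$-deep.*

*Proof.* Let $\mathcal G$ be the part of $\mathcal G_1$ where $x$ is $2\rho$-interior and $y$ is $3N\rho$-deep. Require that $(x,y)\in\mathcal G$. Require also that $x\pm\rho v$ have $\mathcal G$-partners $y_\pm$ for every $v$ of the form $e_i$ or $e_i+e_j$, with distinct $i,j\in A(x)$. By Lemma D.2 and a union bound, these requirements fail with probability $\widetilde O(\rho)$.

(i) For such a $v$ we have $\|y_\pm-y\mp\rho M_xv\|\le2\theta$. So $y_\pm$ lie in the face of $y$, and
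$$\|y_++y_--2y\|\le4\theta,\qquad\|[M_xv]_{\bar B}\|\le2\theta/\rho .$$
The points $x$ and $x\pm\rho v$ have the same value of $J$, and $\tau^{21}=\rho^3$. Therefore (E.1) gives
$$H(x+\rho v)+H(x-\rho v)-2H(x)=H'(y_+)+H'(y_-)-2H'(y)\pm\widetilde O(\rho^3).$$
Expand both sides using Lemma D.1 and the tameness of $y$. We obtain $\|v\|_x^2=\|M_xv\|_y^2\pm\widetilde O(\rho)$. By polarization, the two quadratic forms agree entrywise up to $\widetilde O(\rho)$, which proves (i).

(ii) Let $M_B$ be the square matrix formed by the rows of $M_x$ in $B$. We have shown that
$$M_B^\top\nabla^2H'(y)M_B=\nabla^2H(x)\pm\widetilde O(\rho),\qquad M_B^\top M_B=M_x^\top M_x\pm\widetilde O(\rho).$$
Both $\nabla^2H(x)$ and $M_x^\top M_x$ have least eigenvalue at least $1/\mathsf{poly}(N)$. Taking determinants gives
$$J(x)^2\det\nabla^2H'(y)=(1\pm\widetilde O(\rho))\det\nabla^2H(x).$$
Together with (E.1), this is (ii).

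(iii) Put $t=\frac\tau{2N}$ and write $y=\mathsf{ReLU}(g')$. If $0<y_k\le t$, then $\bar y=\mathsf{ReLU}(g'-te_k)$ equals $y$ with its $k$-th coordinate set to zero. The likelihood ratio of $g'-te_k$ with respect to $g'$ has second moment at most $e^{Nt^2}\le2$. By Cauchy–Schwarz, $\bar y$ lacks a $\mathcal G_1$-partner with probability $\widetilde O(\tau^{21/2})\le\rho$. We exclude this event for every $k$, which completes the definition of $\mathcal G_2$.

Now suppose $0<y_k\le t$, and let $\bar x$ be a $\mathcal G_1$-partner of $\bar y$. Lemma E.1 gives $|A(\bar x)|=|A(x)|-1$, and (D.4) gives $\|x-\bar x\|\le\tau$. So some nonzero coordinate of $x$ is at most $\tau$. □

## F From a Local Isometry to an Affine Map

### F.1 Bends Are Slight

Let $K_x=\{v\in\mathbb R^{A(x)}:\|v\|_x\le r\}$.

**Lemma F.1.** *There is a set $\Omega$ of $2\tau$-deep points, containing all but $\widetilde O(r\tau)$ of their $\mu$-mass, such that for $x\in\Omega$ and $v$ uniform in $K_x$,*
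$$\mathbb E_v\|T(x+v)-T(x)-M_xv\|^2=\widetilde O(r^2\tau^2).$$

*Proof.* Write $b=b_{\mathcal G_2}$. Let $\Omega$ consist of the $2\tau$-deep, $r\tau$-interior points that have a $\mathcal G_2$-partner and satisfy
$$\mathbb E_v\,b(x+v)\le r,\qquad\mathbb E_v\int_0^1b(x+tv)\,dt\le r .$$
For $\|\xi\|\le1$ and $t\in[0,1]$, the displacement $tr\,(\nabla^2H(x))^{-1/2}\xi$ is $\widetilde O(r)$-Lipschitz on each face. So Lemma D.2 applies on the tame $2\tau$-deep points. By Markov's inequality, the two displayed conditions fail on mass $\widetilde O(\rho/r)=\widetilde O(r\tau)$. The other conditions also remove mass $\widetilde O(r\tau)$.

Fix $x\in\Omega$ with $k=|A(x)|\ge1$, and fix a $\mathcal G_2$-partner $y$. Consider any $(x',y')\in\mathcal G_2$ with $x'\in x+K_x$. The point $x'$ is $\tau$-deep, so $y$ and $y'$ are $\frac\tau{2N}$-deep by Lemma E.2(iii). They are at distance $\widetilde O(r)$, so *they lie in the same face*. Hence the norms at $x'$ and $y'$ agree with those at $x$ and $y$ up to a factor $1\pm\widetilde O(r)$.

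Let $\gamma(t)=T(x+tv)$ and $\Delta=\gamma(1)-\gamma(0)$.

**Paths are not too long.** Whenever $x+tv$ has a $\mathcal G_2$-partner, Lemma E.2(i) gives $\|\dot\gamma(t)\|_y\le(1+\widetilde O(r))\|v\|_x$. The other pairs $(t,v)$ have measure at most $r$, and there $\|\dot\gamma\|_y=\widetilde O(r)$. Thus
$$\mathbb E_v\int_0^1\|\dot\gamma(t)\|_y^2\,dt\le\mathbb E_v\|v\|_x^2+\widetilde O(r^3).\tag{F.1}$$

**Chords are not too short.** Draw $(x',y')$ from the coupling, conditioned on $x'\in x+K_x$. The law of $x'-x$ is within total variation distance $\widetilde O(r)$ of the law of $v$. Also, $(x',y')\in\mathcal G_2$ except with probability $2r$.

Let $0\le h\le r$. On $\mathcal G_2$, the inequality $\|T(x')-T(x)\|_y\le h$ places $y'$ in the face of $y$, with $\|y'-y\|_y\le h+2\sqrt N\theta$. By Lemma E.2(ii), the $\nu$-mass of such points is at most
$$(1+\widetilde O(r))\Big(\frac{h+2\sqrt N\theta}{r}\Big)^k\mu(x+K_x).$$
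Hence
$$\Pr_v[\|\Delta\|_y\le h]\le(h/r)^k+\widetilde O(r)=\Pr_v[\|v\|_x\le h]+\widetilde O(r).$$
Integrating against $2h\,dh$ over $[0,r]$ gives
$$\mathbb E_v\|\Delta\|_y^2\ge\mathbb E_v\|v\|_x^2-\widetilde O(r^3).\tag{F.2}$$

**Conclusion.** The vector $\Delta$ is the average of $\dot\gamma$ over $[0,1]$. Subtracting (F.2) from (F.1) therefore yields
$$\mathbb E_v\int_0^1\|\dot\gamma(t)-\Delta\|_y^2\,dt=\widetilde O(r^3).$$
Since $x$ is $r\tau$-interior, $\dot\gamma(t)=M_xv$ for all $t<\tau/\sqrt N$. Thus $\mathbb E_v\|M_xv-\Delta\|^2=\widetilde O(r^3/\tau)=\widetilde O(r^2\tau^2)$. □

### F.2 Bends Are Rare

Put $t=\tau^{1/3}$ for the rest of this section.

**Lemma F.2.** *For every $i$, $\ \mathbb E\big[\|M_{x+te_i}-M_x\|\,\mathbb 1_{x_i>0}\big]=\widetilde O(\tau)$.*

*Proof.* Choose $r'\in[\frac r{16N^3},\frac r{8N^3}]$ so that $t/r'$ is an integer. Let $x_i>0$ and $x'=x+r'e_i$.

Suppose first that $x,x'\in\Omega$. The ellipsoid $K=x+(1-\frac1{2N})K_x$ lies in both $x+K_x$ and $x'+K_{x'}$, and it fills at least a third of each. By Lemma F.1, the tangent affine maps of $T$ at $x$ and at $x'$ differ by $\widetilde O(r\tau)$ in root mean square over $K$. The uniform law on $K$ has covariance at least $r^2/\mathsf{poly}(N)$ in every direction of the face. So
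$$\|M_{x'}-M_x\|=\widetilde O(\tau).$$
Moreover, this difference is zero when $x$ is $r$-interior, which fails only with probability $\widetilde O(r)$.

By Lemmas F.1 and D.2, the $2\tau$-deep points with $x_i>0$ for which $x$ or $x'$ lies outside $\Omega$ have mass $\widetilde O(r\tau)$. There the difference is at most $2N$. Altogether,
$$\mathbb E\big[\|M_{x+r'e_i}-M_x\|\,\mathbb 1_{x_i>0}\,\mathbb 1_{x\text{ is }2\tau\text{-deep}}\big]=\widetilde O(r\tau).$$

Now telescope over $t/r'$ steps. Increasing a positive coordinate preserves depth, and Lemma D.2 applies to each translation. The tame $2\tau$-deep points contribute $(t/r')\cdot\widetilde O(r\tau)=\widetilde O(\tau)$. All other points have total mass $\widetilde O(\tau)$. □

### F.3 Proof of Theorem 3.3(a): Joining the Faces

We pass to the underlying Gaussian. The map $\phi(g)=T(\mathsf{ReLU}(g))$ is Lipschitz on $\mathbb R^m$. Its Jacobian is $M_x$ almost everywhere, where $x=\mathsf{ReLU}(g)$. Define
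$$w_i(g)=\frac{\phi(g+te_i)-\phi(g)}t .$$
This map is Lipschitz and has norm at most $N$. On the half-space $g_i>0$, its Jacobian is $(M_{x+te_i}-M_x)/t$. Lemma F.2 gives
$$\mathbb E\big[\|\nabla w_i\|_F^2\,\mathbb 1_{g_i>0}\big]=\widetilde O(\tau/t^2)=\widetilde O(t).$$

Let $\bar w_i=\mathbb E[w_i\mid g_i>0]$. Applying (D.1) on the half-space gives $\mathbb E[\|w_i-\bar w_i\|^2\mathbb 1_{g_i>0}]=\widetilde O(t)$. When $g_i>0$ and $x$ is $t$-interior, we have $w_i=M_xe_i$. Hence
$$\mathbb E\big[\|M_xe_i-\bar w_i\|^2\,\mathbb 1_{g_i>0}\big]=\widetilde O(t).$$

Let $M$ be the matrix with columns $\bar w_i$. The $i$-th partial derivative of $\phi(g)-M\,\mathsf{ReLU}(g)$ is $(M_xe_i-\bar w_i)\mathbb 1_{g_i>0}$. By (D.1) on $\mathbb R^m$, this function has total variance $\widetilde O(t)$. Let $u$ be its mean. Then
$$\mathbb E\|y-Mx-u\|\le\varepsilon+\widetilde O(\tau^{1/6})\le\delta,\qquad\text{where }\delta:=\tau^{1/7}.\tag{F.3}$$
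□

## G Proof of Theorem 3.3(b): From an Affine Map to a Permutation

The entries of $M$ are at most $N$ in absolute value. Put $\beta=\delta^{1/4}$.

**$M$ is invertible.** Let $w$ be a unit vector, and choose $k$ with $|w_k|\ge N^{-1/2}$. We have $\Pr[y_k>0]\ge1/N$. Applying (D.2) to $\nu$ with threshold $\frac1{4N^2}$ gives $\mathbb E|w^\top y-\alpha|\ge\frac1{8N^3}$ for every constant $\alpha$.

Take $\alpha=w^\top(M\,\mathbb Ex+u)$. Since $\mathbb E\|x-\mathbb Ex\|\le N$, (F.3) bounds the same expectation by $\delta+N\|M^\top w\|$. Hence $\|M^{-1}\|\le16N^4$, and
$$\mathbb E\|x-M^{-1}(y-u)\|=\widetilde O(\delta).$$

**Large entries transmit activity.** Suppose $|M_{kj}|\ge\beta$. If $y_k=0$, then either $\|y-Mx-u\|>\sqrt\delta$ or $|[Mx+u]_k|\le\sqrt\delta$. Markov's inequality and (D.2) give the first implication below. The second follows in the same way from $M^{-1}$.
$$|M_{kj}|\ge\beta\ \Longrightarrow\ \Pr[x_j>0,\,y_k=0]=\widetilde O(\beta),\tag{G.1}$$
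$$|[M^{-1}]_{ik}|\ge\beta\ \Longrightarrow\ \Pr[y_k>0,\,x_i=0]=\widetilde O(\beta).\tag{G.2}$$

**Each row has one large entry.** Fix $k$. Since $\sum_iM_{ki}[M^{-1}]_{ik}=1$, there is an index $i=\pi(k)$ for which both factors have absolute value at least $1/\mathsf{poly}(N)\ge\beta$. By (G.1) and (G.2),
$$\Pr\big[\mathbb 1_{y_k>0}\ne\mathbb 1_{x_{\pi(k)}>0}\big]=\widetilde O(\beta).\tag{G.3}$$
If $|M_{kj}|\ge\beta$ for some $j\ne\pi(k)$, then $\Pr[x_j>0,\,x_{\pi(k)}=0]=\widetilde O(\beta)<1/N$. This contradicts separation, so all other entries of row $k$ are smaller than $\beta$ in absolute value.

The map $\pi$ is onto. Otherwise some column of $M$ would have norm at most $\sqrt m\beta$, contradicting the bound on $\|M^{-1}\|$. So $\pi$ is a permutation.

**Offsets and scales.** By (F.3) and (D.3),
$$\mathbb E\big|y_k-M_{k,\pi(k)}x_{\pi(k)}-u_k\big|=\widetilde O(\beta).$$
By separation and (G.3), the event $y_k=x_{\pi(k)}=0$ has probability at least $\frac1{2N}$. Hence $|u_k|=\widetilde O(\beta)$.

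Taking means now gives $|\mathbb Ey_k-M_{k,\pi(k)}\mathbb Ex_{\pi(k)}|=\widetilde O(\beta)$. Since $x\ge0$, replacing $M_{k,\pi(k)}$ by $\mathbb Ey_k/\mathbb Ex_{\pi(k)}$ costs only $\widetilde O(\beta)$ in expectation. Summing over $k$ and using (G.3), we conclude that
$$\mathbb E\|y-Qx\|+\Pr[\operatorname{supp}y\ne\operatorname{supp}Qx]=\widetilde O(\tau^{1/28})\le\varepsilon^c$$
for an absolute constant $c>0$. □
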